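\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{An elementary proof of the concentration of the excess risk in linear aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saumard \cite{Sau18} proved that, in bounded regression, the excess risk of least squares on the Fourier dictionary concentrates around an explicit point. His proof uses the upper and lower Talagrand-type inequalities, together with a variance bound for suprema of empirical processes. We prove the same theorem, with the same deviation term and the same range of dimensions, from a stopping time, the bound $e^{y}\leq 1+y+y^{2}$ and Markov's inequality. One short estimate on the squared norm of a random walk controls both the noise term and the Gram matrix. We also recover his optimal rate for square integrable noise in a few lines, without its smoothness and independence assumptions.

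\medskip
\noindent Keywords: empirical risk minimization, linear aggregation, Fourier dictionary, concentration inequality, stopping time.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\mathcal{X}\times\mathbb{R}$ with $\E[Y^{2}]<\infty$. We write
\[
s_{\ast}(X)=\E[Y\mid X],\qquad \sigma^{2}(X)=\operatorname{Var}(Y\mid X)
\]
for the regression function and the heteroscedastic noise variance, and $\|\cdot\|_{2}$ for the norm of $L_{2}(P^{X})$, where $P^{X}$ is the law of $X$. Given $n$ independent copies $(X_{i},Y_{i})$ of the pair and a linear model $m\subset L_{2}(P^{X})$ of dimension $D\geq1$, \emph{linear aggregation} by empirical risk minimization (ERM) returns
\[
\hat{s}_{m}\in\arg\min_{s\in m}\frac{1}{n}\sum_{i=1}^{n}\left(Y_{i}-s(X_{i})\right)^{2}.
\]
If there are several minimizers, we take the one of least norm. The benchmark is the orthogonal projection $s_{m}$ of $s_{\ast}$ onto $m$, and the \emph{excess risk} of $\hat{s}_{m}$ over $s_{m}$ equals $\|\hat{s}_{m}-s_{m}\|_{2}^{2}$.

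The optimal order for this quantity is $D/n$ \cite{Tsy03}. Upper bounds of this order for ERM are known under moment, boundedness or small-ball conditions \cite{AC11,Oli13,HKZ14,LM16}. Concentration is a finer property, since it asks for upper and lower bounds with the same leading constant. It was established for localized bases in \cite{Sau12,NS17}, and for the Fourier dictionary it is the main theorem of \cite{Sau18}.

The proof in \cite{Sau18} uses the normal equations to reduce the problem to a noise vector and a Gram matrix, whose norms are then treated as suprema of empirical processes. It calls on Bousquet's inequality \cite{Bou02} for the upper tails, on the Klein--Rio inequality \cite{KR05} for the lower tail, and on a consequence of Rio's variance bound \cite[Corollary 25]{Sau12} to locate the mean. The later approach of \cite{Sau17}, for bounded convex models, also rests on Talagrand-type inequalities. One could instead combine matrix concentration \cite{Tro12} with exponential inequalities for degenerate $U$-statistics \cite{GLZ00,HRB03}, but these are again substantial theorems.

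We keep the reduction through the normal equations and dispense with all of these tools. The \emph{squared} norm of a centered random walk has an explicit mean, and subtracting that mean leaves a martingale. Stopping this martingale when it first leaves the desired interval gives both tails at once, around the right point. Moreover, the Gram matrix, seen as a vector with $D^{2}$ coordinates, satisfies the very same hypotheses as the noise vector. A single estimate, applied twice, therefore proves the theorem.

Section \ref{sec:general} states this estimate, discusses its origins and gives its consequence for general dictionaries. Section \ref{sec:fourier} contains the two excess risk theorems of \cite{Sau18}. The proofs, which rely on no cited result, are in Sections \ref{sec:proofs-general} and \ref{sec:proofs-fourier}.

\section{The stopping method for bounded dictionaries}\label{sec:general}

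Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. For a matrix $U$ this means $|U|^{2}=\sum_{j,k}U_{jk}^{2}$, so that $|Uu|\leq|U|\,|u|$ for every vector $u$.

\subsection{The squared norm of a random walk}

Here is our only exponential inequality.

\begin{proposition}\label{prop:walk}
Let $0<K\leq n$ and let $Z,Z_{1},\dots,Z_{n}$ be i.i.d.\ vectors in a Euclidean space such that
\begin{equation}\label{eq:hyp}
\E Z=0,\qquad |Z|\leq1\ \text{a.s.},\qquad \E\langle u,Z\rangle^{2}\leq\frac{|u|^{2}}{K}\ \text{ for every }u.
\end{equation}
Then, for $0<x\leq\min\{K/64,\ n/K\}$, with probability at least $1-2e^{-x}$,
\[
\left|\frac{1}{n}\Big|\sum_{i=1}^{n}Z_{i}\Big|^{2}-\E|Z|^{2}\right|\leq8\sqrt{\frac{x}{K}}\,.
\]
On this event, $n^{-1}|\sum_{i}Z_{i}|^{2}\leq2$.
\end{proposition}

The gain of $K^{-1/2}$ is essential. The bounded difference inequality ignores the last condition in (\ref{eq:hyp}), and the deviations that it allows are as large as the mean itself.

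Inequalities of this kind can be derived from the tools listed in the introduction; see \cite{Ler12} for their use in density estimation. The devices in our proof also have precedents. Oliveira \cite[Section 4.4]{Oli13} expands a squared norm as a martingale to bound the least-squares error from above. Truncating such a martingale, so that the bound being proved controls its own conditional variance, is an idea used by Dani, Hayes and Kakade \cite{DHK08}; see also \cite{ZGS21}. The exponential moment computation is the classical one behind the inequalities of Bernstein and Freedman \cite{Fre75}.

The closest argument known to us is that of Li \cite{Li24}, who obtains a two-sided bound by stopping, for unit vectors with sub-Gaussian marginals at scale $K^{-1/2}$. That assumption fails for the Fourier dictionary in the direction of a Dirichlet kernel. Proposition \ref{prop:walk} asks only for variances at this scale, which is what allows the two applications below.

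\subsection{Application to least squares}

Let $(\varphi_{k})_{k=1}^{D}$ be an orthonormal basis of $m$, and set
\[
\Phi=(\varphi_{1}(X),\dots,\varphi_{D}(X))^{T},\qquad \zeta=Y-s_{m}(X).
\]
Orthonormality and the definition of $s_{m}$ give $\E[\Phi\Phi^{T}]=I$ and $\E[\zeta\Phi]=0$.

\begin{theorem}\label{th:general}
Assume that $|\Phi|^{2}\leq K$ and $|\zeta|\leq B$ almost surely, for positive constants $K$ and $B$, and that $n\geq8K^{2}$. Then, for $0<x\leq K/64$, with probability at least $1-4e^{-x}$, the empirical risk has a unique minimizer and
\begin{equation}\label{eq:general}
\Big|\,n\|\hat{s}_{m}-s_{m}\|_{2}^{2}-\E\big[\zeta^{2}|\Phi|^{2}\big]\Big|
\leq B^{2}K\left(8\sqrt{\frac{x}{K}}+17\frac{K}{\sqrt{n}}\right).
\end{equation}
\end{theorem}

The assumption on $\Phi$ says that $\|s\|_{\infty}\leq\sqrt{K}\|s\|_{2}$ on $m$. With $K$ of order $D$, it is Assumption (A1) of \cite{Sau18}. Under a uniform design it covers regular histograms, piecewise polynomials and compactly supported wavelets, as well as trigonometric polynomials.

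\section{Excess risk bounds for the Fourier dictionary}\label{sec:fourier}

In this section $X$ is uniform on $[0,2\pi]$ and $m$ is spanned by $\varphi_{1},\dots,\varphi_{D}$, where
\[
\varphi_{1}\equiv1,\qquad\varphi_{2k}(\theta)=\sqrt{2}\cos(k\theta),\qquad\varphi_{2k+1}(\theta)=\sqrt{2}\sin(k\theta),\qquad k\geq1.
\]
We treat bounded data first, then square integrable noise. Theorem numbers for \cite{Sau18} refer to its arXiv version.

\subsection{Concentration in the bounded setting}

We use the two assumptions of \cite{Sau18}.

\begin{itemize}
\item (\textbf{H1}) For a constant $A$, we have $|Y|\leq A$ a.s.\ and $\|s_{m}\|_{\infty}\leq A$.
\item (\textbf{H2}) The noise does not vanish: $\|\sigma\|_{2}>0$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 8]{Sau18}}]\label{th:fourier}
Let $\alpha,A_{-},A_{+}>0$ and assume (\textbf{H1}) and (\textbf{H2}). There is a constant $A_{0}$, depending only on $\alpha,A_{-},A_{+},A$ and $\|\sigma\|_{2}$, with the following property. For every $n\geq2$ and every odd $D$ such that
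\begin{equation}\label{eq:range}
A_{-}(\ln n)^{2}\leq D\leq A_{+}\frac{\sqrt{n}}{\ln n}\,,
\end{equation}
we have
\begin{equation}\label{eq:main}
\Prob\left[(1-\varepsilon_{n})\frac{D}{n}\mathcal{C}_{m}^{2}\leq\|\hat{s}_{m}-s_{m}\|_{2}^{2}\leq(1+\varepsilon_{n})\frac{D}{n}\mathcal{C}_{m}^{2}\right]\geq1-3n^{-\alpha},
\end{equation}
where
\[
\varepsilon_{n}=A_{0}\max\left\{\sqrt{\frac{\ln n}{D}},\ \frac{D}{\sqrt{n}}\right\},\qquad
\mathcal{C}_{m}^{2}=\E[\sigma^{2}(X)]+\|s_{\ast}-s_{m}\|_{2}^{2}.
\]
\end{theorem}

The proof gives explicit constants. Inequality (\ref{eq:main}) holds with
\begin{equation}\label{eq:A0}
A_{0}=\frac{4A^{2}}{\|\sigma\|_{2}^{2}}\left(8\sqrt{\alpha+1}+17\right)
\end{equation}
for all odd $D$ in the range
\begin{equation}\label{eq:wide}
64(\alpha+1)\ln n\leq D\leq\sqrt{n/8}\,,
\end{equation}
which for large $n$ is wider than (\ref{eq:range}) by a logarithmic factor at each end.

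In the range (\ref{eq:wide}), the choice among minimizers plays no role. In \cite{Sau18} the theorem is stated for $n\geq n_{0}(\alpha)$. For a threshold that does not depend on $A_{+}$, some convention such as ours is necessary: if $A_{+}$ is large, then (\ref{eq:range}) allows $D>n$, and the minimizers form an unbounded set.

\subsection{Square integrable noise}

For the rate alone, second moments are enough. Here $D$ may have either parity.

\begin{theorem}\label{th:L2}
Assume that $\E[\zeta^{2}]\leq\bar{\sigma}^{2}$ for a constant $\bar{\sigma}>0$. Then, for $0<x\leq n/(4D^{2})$, with probability at least $1-2/x$,
\[
\|\hat{s}_{m}-s_{m}\|_{2}^{2}\leq\frac{8\bar{\sigma}^{2}Dx}{n}\,.
\]
\end{theorem}

This contains Theorem 12 of \cite{Sau18}, which is obtained there by a localized small-ball argument. That statement assumes in addition that $\zeta$ is independent of $X$ and that $s_{\ast}$ has a smoothness of order $\nu>1/2$. It covers $x$ up to some constant times $n/D^{2(\nu+1)}$, with a slightly smaller probability.

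\section{Proofs related to Section \ref{sec:general}}\label{sec:proofs-general}

\begin{proof}[Proof of Proposition \ref{prop:walk}]
Set $v=\E|Z|^{2}\leq1$ and $t=8n\sqrt{x/K}\leq n$. For $0\leq k\leq n$, let
\[
S_{k}=Z_{1}+\dots+Z_{k},\qquad M_{k}=|S_{k}|^{2}-kv.
\]
Let $\tau$ be the first $k\leq n$ with $|M_{k}|>t$, and $\tau=n$ if there is none. Then $|M_{n}|>t$ implies $|M_{\tau}|>t$, and
\[
M_{\tau}=\sum_{k=1}^{n}\Delta_{k},\qquad
\Delta_{k}=\mathbf{1}_{\{k\leq\tau\}}\left(2\langle S_{k-1},Z_{k}\rangle+|Z_{k}|^{2}-v\right).
\]
The event $\{k\leq\tau\}$ is determined by $Z_{1},\dots,Z_{k-1}$, and on it $|S_{k-1}|^{2}\leq nv+t\leq2n$. Write $\E_{k-1}$ for the expectation given these vectors. By (\ref{eq:hyp}) and the triangle inequality, we have $\E_{k-1}\Delta_{k}=0$ and
\[
|\Delta_{k}|\leq2\sqrt{2n}+1\leq4\sqrt{n},\qquad
\left(\E_{k-1}\Delta_{k}^{2}\right)^{1/2}\leq2\sqrt{2n/K}+1\leq4\sqrt{n/K}.
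\]
Take $\lambda=\sqrt{Kx}/(4n)$, so that $|\lambda\Delta_{k}|\leq\sqrt{Kx/n}\leq1$. Since $e^{y}\leq1+y+y^{2}$ for $|y|\leq1$,
\[
\E_{k-1}e^{\pm\lambda\Delta_{k}}\leq1+\frac{16\lambda^{2}n}{K}=1+\frac{x}{n}\,.
\]
Successive conditioning gives $\E e^{\pm\lambda M_{\tau}}\leq e^{x}$. As $\lambda t=2x$, Markov's inequality yields $\Prob(|M_{\tau}|>t)\leq2e^{-x}$. The last assertion follows from $nv+t\leq2n$.
\end{proof}

Let $(\Phi_{i},\zeta_{i})$ be the copy of $(\Phi,\zeta)$ built from $(X_{i},Y_{i})$, and define
\[
F=\frac{1}{n}\sum_{i=1}^{n}\zeta_{i}\Phi_{i},\qquad
G=\frac{1}{n}\sum_{i=1}^{n}\Phi_{i}\Phi_{i}^{T},\qquad\eta=|G-I|.
\]
The next lemma is the standard deterministic reduction, as used in \cite{Sau18}.

\begin{lemma}\label{lem:normal}
If $\eta\leq1/2$, then the empirical risk has a unique minimizer and
\[
\Big|\,\|\hat{s}_{m}-s_{m}\|_{2}^{2}-|F|^{2}\Big|\leq6\eta|F|^{2}.
\]
\end{lemma}

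\begin{proof}
The coordinate vector $\delta$ of $\hat{s}_{m}-s_{m}$ minimizes $\sum_{i}(\zeta_{i}-\langle\delta,\Phi_{i}\rangle)^{2}$, so $G\delta=F$. This determines $\delta$, because $\eta<1$. Moreover $\big||F|-|\delta|\big|\leq|(G-I)\delta|\leq\eta|\delta|$. Hence
\[
(1-2\eta)|F|^{2}\leq\frac{|F|^{2}}{(1+\eta)^{2}}\leq|\delta|^{2}\leq\frac{|F|^{2}}{(1-\eta)^{2}}\leq(1+6\eta)|F|^{2},
\]
where the outer inequalities hold by convexity in $\eta\in[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
We have $1\leq D=\E|\Phi|^{2}\leq K$. So $n\geq8K^{2}$ implies $K\leq n$ and $x\leq n/K$, as Proposition \ref{prop:walk} requires. We apply it twice.

\emph{The noise vector.} The vector $Z=\zeta\Phi/(B\sqrt{K})$ is centered and has norm at most one. It satisfies (\ref{eq:hyp}), since $\E\langle u,\zeta\Phi\rangle^{2}\leq B^{2}|u|^{2}$. With probability at least $1-2e^{-x}$, therefore,
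\begin{equation}\label{eq:F}
\Big|\,n|F|^{2}-\E\big[\zeta^{2}|\Phi|^{2}\big]\Big|\leq8B^{2}K\sqrt{\frac{x}{K}}\qquad\text{and}\qquad n|F|^{2}\leq2B^{2}K.
\end{equation}

\emph{The Gram matrix.} The centered matrix $Z=(\Phi\Phi^{T}-I)/K$ also satisfies (\ref{eq:hyp}). Indeed, by convexity in $|\Phi|^{2}\in[0,K]$,
\begin{equation}\label{eq:norm}
|\Phi\Phi^{T}-I|^{2}=|\Phi|^{4}-2|\Phi|^{2}+D\leq\max\{D,\ K^{2}-2K+D\}\leq K^{2},
\end{equation}
and for every $D\times D$ matrix $U$, by the Cauchy--Schwarz inequality,
\[
\E\langle U,\Phi\Phi^{T}-I\rangle^{2}=\operatorname{Var}\left(\Phi^{T}U\Phi\right)\leq K\,\E|U\Phi|^{2}=K|U|^{2}.
\]
With probability at least $1-2e^{-x}$, we thus have $n\eta^{2}/K^{2}\leq2$, that is,
\begin{equation}\label{eq:G}
\eta\leq K\sqrt{2/n}\leq1/2.
\end{equation}

When (\ref{eq:F}) and (\ref{eq:G}) both hold, Lemma \ref{lem:normal} shows that $n\|\hat{s}_{m}-s_{m}\|_{2}^{2}$ differs from $n|F|^{2}$ by at most $12\sqrt{2}\,B^{2}K^{2}/\sqrt{n}$. Since $12\sqrt{2}<17$, this gives (\ref{eq:general}).
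\end{proof}

\section{Proofs related to Section \ref{sec:fourier}}\label{sec:proofs-fourier}

\begin{proof}[Proof of Theorem \ref{th:fourier}]
As $D$ is odd, the identity $\cos^{2}+\sin^{2}=1$ gives $|\Phi|^{2}=D$. We also have $|\zeta|\leq2A$ and $\E[\zeta^{2}]=\mathcal{C}_{m}^{2}\geq\|\sigma\|_{2}^{2}$. In the range (\ref{eq:wide}), Theorem \ref{th:general} applies with $K=D$, $B=2A$ and $x=(\alpha+1)\ln n$. After division by $D\mathcal{C}_{m}^{2}$, it gives
\[
\left|\frac{n\|\hat{s}_{m}-s_{m}\|_{2}^{2}}{D\mathcal{C}_{m}^{2}}-1\right|
\leq\frac{4A^{2}}{\|\sigma\|_{2}^{2}}\left(8\sqrt{\frac{(\alpha+1)\ln n}{D}}+17\frac{D}{\sqrt{n}}\right)
\]
outside an event of probability at most $4n^{-\alpha-1}\leq3n^{-\alpha}$. This proves (\ref{eq:main}) with the constant (\ref{eq:A0}). Condition (\ref{eq:range}) implies (\ref{eq:wide}) as soon as $\ln n\geq\max\{64(\alpha+1)/A_{-},\ \sqrt{8}A_{+}\}$.

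The remaining pairs $(n,D)$ form a finite set determined by $\alpha,A_{-},A_{+}$, and we absorb them into $A_{0}$. The coordinate vector of $\hat{s}_{m}$ is $G^{+}(n^{-1}\sum_{i}Y_{i}\Phi_{i})$, where $G^{+}$ is the pseudo-inverse of $G$. Hence $\|\hat{s}_{m}-s_{m}\|_{2}\leq A(\sqrt{D}\,|G^{+}|+1)$. The finite random variable $|G^{+}|$ has a law that depends only on $(n,D)$, so $\Prob(|G^{+}|>q)\leq n^{-\alpha}$ for some $q=q(n,D,\alpha)$. It suffices to enlarge $A_{0}$ until $\varepsilon_{n}\geq1$ and $\varepsilon_{n}D\|\sigma\|_{2}^{2}/n\geq A^{2}(q\sqrt{D}+1)^{2}$ for each of these pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:L2}]
For either parity of $D$, we have $|\Phi|^{2}\leq D+1\leq2D$. Both $F$ and $G-I$ are averages of centered i.i.d.\ terms. Using the identity in (\ref{eq:norm}), we get
\[
\E|F|^{2}=\frac{\E[\zeta^{2}|\Phi|^{2}]}{n}\leq\frac{2\bar{\sigma}^{2}D}{n},\qquad
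\E\eta^{2}=\frac{\E|\Phi|^{4}-D}{n}\leq\frac{D^{2}}{n}\,.
\]
By Markov's inequality, the bounds $|F|^{2}\leq2\bar{\sigma}^{2}Dx/n$ and $\eta\leq1/2$ hold together with probability at least $1-1/x-4D^{2}/n\geq1-2/x$. On that event, Lemma \ref{lem:normal} gives $\|\hat{s}_{m}-s_{m}\|_{2}^{2}\leq4|F|^{2}\leq8\bar{\sigma}^{2}Dx/n$.
\end{proof}

\end{document}
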